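# Sharp Error Bounds for SVM Training with Random and Directed Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately a kernel support vector machine can be trained from $N$ projections of the data and $NB$ sampled points. Gonzalez-Lima and Ludeña gave bounds of order $(NB)^{-1/2}$ on the uniform error of the subsampled hinge loss, for both random and directed projections. We keep the projections as a correction to the subsampled loss. The uniform error then depends on the trace of the kernel matrix without its $N/2$ largest eigenvalues, in place of the whole trace. With $O(\log\log B)$ directed projections, the excess objective is of the order of this tail divided by $\lambda NB$, where $\lambda$ is the regularization parameter. For eigenvalues decaying as $j^{-a}$ we prove matching lower bounds. They show that directed projections beat random ones by a factor of exact order $B^{(a-1)/(2a-1)}$, over an explicit range of $N$, $B$ and $\lambda$.

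**Keywords:** support vector machines; locality sensitive hashing; subsampling; minimax rates

## 1. Introduction

This work concerns the training of Support Vector Machines (SVM) when only a small part of the data can be handled in full. Gonzalez-Lima and Ludeña [1] proposed to project the feature vectors on $N$ directions, split each projection into $B$ bins by Locality-Sensitive Hashing (LSH), and keep $m=NB$ representatives. The directions are either random or *directed*, that is, obtained from smaller SVM problems. Their main results ([1], Theorems 4 and 5) bound the difference between the full and subsampled hinge losses over a ball of classifiers. For a normalized kernel both bounds are at least $4/\sqrt m$, however informative the directions are. The size of the advantage of directed projections is left open there.

One group of related methods uses a subsample alone. Over a ball of radius $R$, uniform sampling has error $O(R/\sqrt m)$ [2]. Without an intercept, its excess objective is $O(1/(\lambda m))$ [3]. Optimal dimension-free sample sizes for relative error were recently found in [4], and optimal sampling probabilities for smooth losses in [5]. Both retain the order $m^{-1/2}$. In fixed dimension $d$, the best summary that evaluates the hinge loss within $\varepsilon$ has size $\varepsilon^{-2d/(d+3)}$, up to logarithms [6]. Hence a subsample by itself cannot improve much on the exponent $1/2$ when $d$ is large, even though the kernel has finite rank. Far fewer weighted points suffice to reproduce a known minimizer [7].

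A second group uses projections alone, as the Nyström method does [8]. If the covariance left after projecting has norm at most $s$, the uniform error is at most $R\sqrt s$ and the excess objective is $O(s/\lambda)$.

Our objective is to show that the two gains multiply, and that no procedure with the same information does better. For a normalized kernel one can take $s=2\,\mathrm{Tr}_{\lfloor N/2\rfloor}/N$, where $\mathrm{Tr}_k\le1$ is the normalized trace with the $k$ largest eigenvalues removed. The orders compare as follows.

| Information used | Uniform error | Excess objective |
|---|---|---|
| Subsample [2,3] | $R/\sqrt{NB}$ | $1/(\lambda NB)$ |
| Projections [8] | $R\sqrt s$ | $s/\lambda$ |
| Both (Theorems 1, 3 and 4) | $R\sqrt{s/B}$ | $s/(\lambda B)$ |

No margin condition or uniqueness of the solution is required, and the intercept is unregularized.

Several ingredients are borrowed. The corrected loss is a difference estimator from survey sampling [9], of the kind used in [10] and, for nonsmooth losses, in [11]. Treating a leading subspace exactly and sampling the rest is the idea of Hutch++ [12]. Refinement in doubly logarithmically many rounds occurs for distributed SVM in [13]. The proof of Theorem 4 uses the weighted telescoping of [14] and a trace argument in the spirit of [15]. What we add is a chaining bound in which the kink of the hinge loss costs only a constant factor, and the lower bounds that separate the two kinds of projections.

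Section 2 fixes notation and Section 3 describes the algorithms. Section 4 contains the upper and lower bounds, and Section 5 closes with some remarks.

## 2. Preliminaries: The SVM Problem

Let $(X_i,y_i)$, $i=1,\dots,n$, be a data set in which both labels $y_i=\pm1$ occur. Let $K$ be a kernel with feature space $\mathcal H$, and write $\phi_i=\phi(X_i)$. For $\theta=(w,b)\in\mathcal H\times\mathbb R$ define the margins $z_i(\theta)=y_i(\langle w,\phi_i\rangle+b)$ and the losses $\ell_i(\theta)=(1-z_i(\theta))_+$. The SVM problem with penalty $C=1/(n\lambda)$ is to minimize

$$F(\theta)=A_n(\theta)+\frac\lambda2\|w\|^2,\qquad A_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta).$$

We fix a minimizer $\theta^*=(w^*,b^*)$ and call $\mathcal E(\theta)=F(\theta)-F(\theta^*)$ the excess objective.

A dual vector is any $\alpha\in[0,1]^n$ with $\sum_i\alpha_iy_i=0$. Put $w(\alpha)=\frac1{\lambda n}\sum_i\alpha_iy_i\phi_i$ and

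$$D_i(\theta)=\ell_i(\theta)-\alpha_i(1-z_i(\theta))=\alpha_i(z_i(\theta)-1)_++(1-\alpha_i)(1-z_i(\theta))_+\ge0 .$$

Completing the square gives

$$F(\theta)=G(\alpha)+\frac1n\sum_iD_i(\theta)+\frac\lambda2\|w-w(\alpha)\|^2,\tag{1}$$

where $G(\alpha)=\frac1n\sum_i\alpha_i-\frac\lambda2\|w(\alpha)\|^2$. By the Karush–Kuhn–Tucker conditions, $\theta$ is optimal if and only if some dual vector has $w=w(\alpha)$ and all $D_i(\theta)=0$. In particular,

$$\mathcal E(\theta)\ge\frac\lambda2\|w-w^*\|^2.\tag{2}$$

Let $\Sigma=\frac1n\sum_i\phi_i\otimes\phi_i$. Its nonzero eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ are those of the kernel matrix divided by $n$. We set $\mathrm{Tr}_k=\sum_{j>k}\sigma_j$. The letter $c$ denotes positive absolute constants that may change from line to line.

## 3. Using Projections and Samples for SVM

Let $V$ be the span of the projection directions, $P_V$ the orthogonal projector on $V$, and $r_i=\phi_i-P_V\phi_i$. The projections determine every $P_V\phi_i$. We measure what they miss by

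$$\tau(V)=\frac1n\sum_i\|r_i\|^2,\qquad \sigma(V)=\Big\|\frac1n\sum_ir_i\otimes r_i\Big\|.$$

Points are sampled with probabilities $q_i$. For a number $s>0$ we use two conditions.

**P1** $\dim V\le N$, $\sigma(V)\le s$ and $\tau(V)\le Ns$.

**P2** $nq_i\ge1/2$ and $\|r_i\|\le nq_i\sqrt{Ns}$ for all $i$.

Neither condition restricts the data. Every $V$ of dimension at most $N$ satisfies [P1] for some $s$, and the leading eigenspace of $\Sigma$ satisfies it for any $s\ge2\,\mathrm{Tr}_{\lfloor N/2\rfloor}/N$. If $4$ divides $N$, independent Gaussian directions with covariance $\Sigma$ give $s=c\,\mathrm{Tr}_{N/4}/N$ with probability $0.9$ ([16], Theorems 10.5 and 10.6, and Markov's inequality).

Given [P1], the uniform distribution satisfies [P2] if $\max_i\|r_i\|^2\le Ns$. Otherwise take $nq_i=\frac12(1+\|r_i\|^2/\tau(V))$, which is at least $\|r_i\|/\sqrt{\tau(V)}$. These probabilities are computable, since $\|r_i\|^2=K(X_i,X_i)-\|P_V\phi_i\|^2$.

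**Definition 1.** *Draw $I_1,\dots,I_m$ independently from $q$. The corrected loss is*

$$\hat A(w,b)=A_n(P_Vw,b)+\frac1m\sum_{j=1}^m\frac{\ell_{I_j}(w,b)-\ell_{I_j}(P_Vw,b)}{nq_{I_j}},\tag{3}$$

*and the corrected objective is $\hat F(\theta)=\hat A(\theta)+\frac\lambda2\|w\|^2$.*

The first term uses only the projections, which are discarded in [1] once the sample is chosen. To minimize $\hat F$ it suffices to consider $w\in V+\mathrm{span}\{\phi_{I_j}\}$. There $\hat F$ is continuous and coercive, so a minimizer exists.

### 3.1. Random Projections

Here all the directions are fixed at the outset.

**Algorithm 1** (random projections). Given $V$, $q$ and $m=NB$:

1. Project the data on $V$.
2. Draw $m$ points and form (3).
3. Return a minimizer $\hat\theta$ of $\hat F$.

### 3.2. Directed Projections

As in [1], the new directions are normal vectors found from subsamples.

**Algorithm 2** (directed projections). Given $V_1=V$, $q$, $m=NB$ and $J=\lceil\log_2\log_2(4B)\rceil$, do the following for $t=1,\dots,J$ and return $\theta_J$:

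1. Draw $m_t=\lceil2^{t-J}m\rceil$ fresh points and form the corrected loss $\hat A_t$ for $V_t$.
2. Let $\theta_t=(w_t,b_t)$ minimize the corresponding corrected objective.
3. Project the data on $w_t$ and set $V_{t+1}=V_t+\mathrm{span}\{w_t\}$.

This uses at most $N+J$ projections and $2m+J$ points. The function $\hat F$ need not be convex. The next variant uses $2N$ projections and $NB$ points, and it solves only linear SVM problems of dimension at most $2N$.

**Algorithm 3** (directed projections, convex version). Given $V_1=V$, do the following for $t=1,\dots,N$ and return $\theta_N$:

1. Solve the SVM problem for the points $P_{V_t}\phi_i$. Call $\theta_t$ the solution and $\alpha$ its dual vector.
2. Let $\mathbf a_t$ be the average of $\alpha_iy_i\phi_i$ over $B$ independent uniform indices.
3. Project the data on $\mathbf a_t$ and set $V_{t+1}=V_t+\mathrm{span}\{\mathbf a_t\}$.

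## 4. Theoretical Results

We first bound the uniform error of (3). We then apply the bound to each kind of projection, and finally show that the resulting rates are optimal.

### 4.1. Preliminaries

We use four published results. Below, $\epsilon_j$ are independent uniform signs.

**T1** (Generic chaining and ellipsoids; [17], Chapter 2.) If $\mathcal G,\mathcal G_0,\mathcal G_1,\ldots\subset\mathbb R^m$ and $|\mathcal G_p|\le2^{2^{p+1}}$, then

$$\mathbb E\sup_{h\in\mathcal G}\Big|\sum_j\epsilon_jh_j\Big|\le c\sup_{h\in\mathcal G}\Big(\|h\|_2+\sum_{p\ge0}2^{p/2}\,\mathrm{dist}(h,\mathcal G_p)\Big).$$

Moreover, let $\mathcal B$ be a ball of radius $R$ in a Hilbert space and $L$ a bounded linear map of finite rank. There are sets $\mathcal B_p\subset\mathcal B$ with $|\mathcal B_p|\le2^{2^p}$ such that, for all $v\in\mathcal B$,

$$\sum_{p\ge0}2^{p/2}\min_{v'\in\mathcal B_p}\|L(v-v')\|\le cR\|L\|_F.$$

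**T2** ([18].) A class of $[0,1]$-valued functions of pseudo-dimension at most $d$ has a $\delta$-net in $L^2(Q)$ of size at most $(c/\delta)^{2d}$, for every probability $Q$ and every $\delta\in(0,1]$.

**T3** ([19], Theorem 7.2.1.) Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $M$. If $\|\mathbb EY\|\le\mu$ and $\mathrm{tr}\,\mathbb EY\le d\mu$ with $d\ge1$, then $\mathbb E\|Y\|\le c(\mu+M\log2d)$.

**T4** ([20].) Let $Y=\sup_h|\frac1m\sum_jh(I_j)-\mathbb Eh|$ for i.i.d. $I_j$, over a separable class with $|h|\le M$ and $\mathbb Eh^2\le v$. Then $Y\le2\mathbb EY+c(\sqrt{vu/m}+Mu/m)$ with probability at least $1-e^{-u}$.

### 4.2. Random Samples

The following theorem takes the place of Theorems 4 and 5 of [1].

**Theorem 1.** *Assume [P1] and [P2]. Fix a subspace $U\subset V$ of dimension $k$, a point $w_0\in\mathcal H$, $R>0$ and $u\ge1$. Set $\rho=R+\mathrm{dist}(w_0,V)$ and $s_u=s\,(1+N(u+\log2N)/m)$. With probability at least $1-e^{-u}$,*

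$$\sup_{\|w-w_0\|\le R,\ b\in\mathbb R}|A_n(w,b)-\hat A(w,b)|\le cR\sqrt{\frac{\tau(U)}m}+c\rho\sqrt{\frac{(k+u)s_u}m}.\tag{4}$$

*In particular, if $m=NB$, $B\ge\log2N$ and $u\le\min(N,B)$, then with the same probability*

$$\sup_{\|w\|\le R,\ b\in\mathbb R}|A_n(w,b)-\hat A(w,b)|\le cR\sqrt{s/B}.\tag{5}$$

*For the leading eigenspace, the right side of (5) becomes $cR\sqrt{\mathrm{Tr}_{\lfloor N/2\rfloor}/(NB)}$.*

**Proof.** Put $\omega_i=1/(nq_i)\le2$ and $h_\theta(i)=\omega_i[\ell_i(w,b)-\ell_i(P_Vw,b)]$. Then

$$\hat A(\theta)-A_n(\theta)=\frac1m\sum_jh_\theta(I_j)-\mathbb Eh_\theta(I_1).$$

Let $\mathcal B$ be the ball of radius $R$ in $U^\perp$ centered at $w_0-P_Uw_0$. We enlarge the class to all $w=x+v$ with $x\in U$ and $v\in\mathcal B$. On this class $\mathrm{dist}(v,V)\le\rho$ and $|h_\theta(i)|\le\omega_i|\langle v,r_i\rangle|$. Thus

$$|h_\theta|\le\rho\sqrt{Ns},\qquad\mathbb Eh_\theta^2\le2s\rho^2.\tag{6}$$

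Condition on the sample, regard $h_\theta$ as a vector of $\mathbb R^m$, and define

$$\hat\tau=\frac1m\sum_j\omega_{I_j}^2\|\phi_{I_j}-P_U\phi_{I_j}\|^2,\qquad\hat\sigma=\Big\|\frac1m\sum_j\omega_{I_j}^2\,r_{I_j}\otimes r_{I_j}\Big\|.$$

Then $\|h_\theta\|_2\le\rho\sqrt{m\hat\sigma}$. We treat the dependence on $v$ and on $(x,b)$ separately.

*Dependence on $v$.* For fixed $(x,b)$, replacing $v$ by $v'$ changes $h_\theta(i)$ by at most

$$\omega_i|\langle v-v',\phi_i-P_U\phi_i\rangle|+\omega_i|\langle v-v',P_V\phi_i-P_U\phi_i\rangle|.$$

Collect these $2m$ linear forms in a map $L$. The vector $h_\theta$ moves by at most $\sqrt2\|L(v-v')\|$, and $\|L\|_F^2\le2m\hat\tau$. Let $\mathcal B_p$ be the sets given by [T1].

*Dependence on $(x,b)$.* Fix $v$ and put $\Delta_i=y_i\langle v,r_i\rangle$. Then $h_\theta(i)=-\omega_i\Delta_i\,\chi_i(t_i)$, where

$$t_i=y_i(\langle x+P_Vv,\phi_i\rangle+b),\qquad\chi_i(t)=\int_0^1\mathbf 1\{t+z\Delta_i<1\}\,dz.$$

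Indices with $\Delta_i=0$ can be ignored. For the others, $\chi_i$ is continuous, nonincreasing and $[0,1]$-valued. So any condition $\chi_i(t_i)>c_i$ is either trivial or an open half-space in $(x,b)\in\mathbb R^{k+1}$. Since $k+2$ such half-spaces cannot produce all membership patterns, the functions $i\mapsto\chi_i(t_i)$ have pseudo-dimension at most $k+1$.

Apply [T2] with $Q$ proportional to $\omega_i^2\Delta_i^2$ on the sample. We obtain a set $\mathcal G_p(v)$ of at most $2^{2^p}$ vectors that approximates every $h_{(x+v,b)}$ within

$$\delta_p=c\,2^{-2^p/(2k+2)}\rho\sqrt{m\hat\sigma}.$$

*Chaining.* Let $\mathcal G_p=\bigcup_{v'\in\mathcal B_p}\mathcal G_p(v')$, so that $|\mathcal G_p|\le2^{2^{p+1}}$. The two previous steps give

$$\mathrm{dist}(h_\theta,\mathcal G_p)\le\sqrt2\min_{v'\in\mathcal B_p}\|L(v-v')\|+\delta_p.$$

As $\sum_p2^{p/2}2^{-2^p/(2k+2)}\le c\sqrt{k+1}$, [T1] yields

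$$\mathbb E_\epsilon\sup_\theta\Big|\sum_j\epsilon_jh_\theta(I_j)\Big|\le cR\sqrt{m\hat\tau}+c\rho\sqrt{(k+1)m\hat\sigma}.$$

Now $\mathbb E\hat\tau\le2\tau(U)$. The matrix defining $\hat\sigma$ has summands of norm at most $Ns/m$. Its mean has norm at most $2s$ and trace at most $2Ns$. Hence $\mathbb E\hat\sigma\le cs_1$ by [T3].

By symmetrization and Jensen's inequality, the expectation of the left side of (4) is at most the right side with $u=1$. By (6), [T4] adds at most $c\rho(\sqrt{su/m}+\sqrt{Ns}\,u/m)\le c\rho\sqrt{us_u/m}$. This proves (4). Taking $U=V$ and $w_0=0$ gives (5). □

Since $(k+u)s_u\le u^2(k+1)s_1$, integrating the tail shows that the $L^4$ norm of the supremum in (4) is also bounded by the right side with $u=1$.

**Remark 1.** Hash values suffice for (5). For an orthonormal basis of $V$, bins of width $r$ determine $P_V\phi_i$ within $r\sqrt N$. Using the bin centers changes $\hat A$ by at most $3Rr\sqrt N$. Thus with $r=\sqrt{s/m}$, the first term of (3) can be computed from the class counts of the joint hash buckets.

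We next pass from the loss to its minimizer, without using convexity of $\hat F$.

**Lemma 1.** *Assume [P1] and [P2], and let $U\subset V$ have dimension $k$. A minimizer $\hat\theta$ of $\hat F$ satisfies*

$$\mathbb E\,\mathcal E(\hat\theta)\le c\,t_0,\qquad t_0=\frac{\tau(U)+(k+1)s_1}{\lambda m}+\mathrm{dist}(w^*,V)\sqrt{\frac{(k+1)s_1}m}.$$

**Proof.** Let $t\ge t_0$, and let $Y_t$ be the supremum in (4) for $w_0=w^*$ and $R=2\sqrt{t/\lambda}$. Then $\|Y_t\|_{L^4}\le c\sqrt{t\,t_0}$.

Suppose that $t<\mathcal E(\hat\theta)\le2t$. By (2), $\|\hat w-w^*\|\le R$. Since $\hat F(\hat\theta)\le\hat F(\theta^*)$, it follows that $t<2Y_t$. By Markov's inequality this has probability at most $c(t_0/t)^2$. Summing over $t=2^jt_0$ gives

$$\mathbb E\,\mathcal E(\hat\theta)\le t_0+c\sum_{j\ge0}2^{j+1}4^{-j}t_0\le c\,t_0.\qquad\square$$

### 4.3. Random Projections

Since $w^*=w(\alpha)$ for some $\alpha\in[0,1]^n$, the Cauchy–Schwarz inequality gives

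$$\mathrm{dist}(w^*,V)\le\sqrt{\sigma(V)}/\lambda\le\sqrt s/\lambda.\tag{7}$$

**Theorem 2.** *Assume [P1], [P2], $m=NB$ and $B\ge\log2N$. The output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat\theta)\le\frac c\lambda\min_{U\subset V}\left(\frac{\tau(U)}m+s\sqrt{\frac{\dim U+1}m}\right).$$

**Proof.** Here $s_1\le cs$ and $\dim U+1\le2m$. Insert (7) in Lemma 1. □

The algorithm does not need to know the best $U$.

### 4.4. Directed Projections

The second term in Theorem 2 comes from the distance between $w^*$ and $V$. Directed projections shrink this distance.

**Theorem 3.** *Assume [P1], [P2], $B\ge\log2N$ and $J\le N$. Algorithm 2 satisfies*

$$\mathbb E\,\mathcal E(\theta_J)\le\frac{cs}{\lambda B},\qquad\mathbb E\|w_J-w^*\|^2\le\frac{cs}{\lambda^2B}.$$

*Its last corrected loss satisfies (5) and also, for every $R>0$,*

$$\mathbb E\sup_{\|w-w^*\|\le R,\ b\in\mathbb R}|A_n-\hat A_J|\le cR\sqrt{\frac sB}+\frac{cs}{\lambda B}.\tag{8}$$

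**Proof.** Enlarging $V$ does not increase $\sigma(V)$, $\tau(V)$ or $\|r_i\|$. So each $V_t$ satisfies [P1] and [P2], with the same $q$ and $s$ and with $2N$ in place of $N$. In round $t$ the quantity $s_1$ is at most $c\,2^{J-t}s$.

Put $\gamma_t=4^{J-t}s/B$ and $d_t=\mathrm{dist}(w^*,V_t)$. Conditionally on the earlier rounds, Lemma 1 with $U=V_t$ bounds the expectation of $\lambda\mathcal E(\theta_t)$ by $c(\gamma_t+\lambda d_t\sqrt{\gamma_t})$. Moreover, $\lambda d_1\le\sqrt s$ by (7), and $\lambda^2d_{t+1}^2\le2\lambda\mathcal E(\theta_t)$ by (2).

Let $x_0=B$ and $x_t=\lambda\,\mathbb E\,\mathcal E(\theta_t)/\gamma_t$. By Jensen's inequality,

$$x_t\le c_1\max(1,x_{t-1})^{1/2}$$

for an absolute constant $c_1\ge1$. By induction, $x_t\le c_1^2B^{2^{-t}}$. Since $2^J\ge\log_2B$, both $x_J$ and $x_{J-1}$ are at most $4c_1^2$.

The bound on $x_J$, together with (2), gives the first two claims. The bound on $x_{J-1}$ gives $\mathbb Ed_J\le c\sqrt{s/B}/\lambda$. Theorem 1 with $U=V_J$ now gives (5) for $w_0=0$ and (8) for $w_0=w^*$. □

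When $B\le N$, the same excess is reached by convex problems alone. This covers the choice $N=100$, $B=40$ made in [1].

**Theorem 4.** *Algorithm 3 satisfies*

$$\mathbb E\,\mathcal E(\theta_N)\le\frac{4\tau(V)}\lambda\left(\frac1{N^2}+\frac1{NB}\right).$$

*Under [P1] and $B\le N$, this is at most $8s/(\lambda B)$.*

**Proof.** In round $t$ we have $D_i(\theta_t)=0$ for all $i$, and $w(\alpha)=w_t+g_t/\lambda$ with $g_t\perp V_t$. Put $d_t=\mathrm{dist}(w^*,V_t)$. Using (1) at $\theta_t$ and at $\theta^*$,

$$\mathcal E(\theta_t)\le\frac{\|g_t\|^2}{2\lambda}-\frac\lambda2\Big\|w^*-w_t-\frac{g_t}\lambda\Big\|^2\le\langle g_t,w^*\rangle-\frac\lambda2d_t^2.$$

The vector $\hat g_t=\mathbf a_t-P_{V_t}\mathbf a_t$ has conditional mean $g_t$, and $\mathbb E\|\hat g_t-g_t\|^2\le\tau(V)/B$. Since $V_{t+1}=V_t\oplus\mathrm{span}\{\hat g_t\}$,

$$|\langle\hat g_t,w^*\rangle|=\|\hat g_t\|\sqrt{d_t^2-d_{t+1}^2}\le\frac{\|\hat g_t\|^2}{\lambda(t+1)}+\frac{\lambda(t+1)}4(d_t^2-d_{t+1}^2).$$

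Therefore

$$t\,\mathbb E\,\mathcal E(\theta_t)\le\frac{\mathbb E\|\hat g_t\|^2}\lambda+\frac\lambda4\,\mathbb E\big[(t-1)t\,d_t^2-t(t+1)d_{t+1}^2\big].$$

The last term telescopes and $\mathcal E(\theta_t)$ is nonincreasing. Hence $\frac{N^2}2\,\mathbb E\,\mathcal E(\theta_N)\le\lambda^{-1}\sum_t\mathbb E\|\hat g_t\|^2$.

For $\hat g_t\ne0$ let $f_t=\hat g_t/\|\hat g_t\|$. Then

$$\|\hat g_t\|\le\langle g_t,f_t\rangle+\|\hat g_t-g_t\|\le\langle\Sigma f_t,f_t\rangle^{1/2}+\|\hat g_t-g_t\|.$$

The $f_t$ are orthonormal and orthogonal to $V$, so $\sum_t\langle\Sigma f_t,f_t\rangle\le\tau(V)$. Thus $\sum_t\mathbb E\|\hat g_t\|^2\le2\tau(V)(1+N/B)$, which gives the result. □

### 4.5. Lower Bounds

A *procedure* sees the labels, obtains the projections of all the points on at most $N$ directions, and reads at most $m$ feature vectors. It may randomize, choose the points adaptively, and compute without limit. It is *directed* if its directions may depend on everything seen so far. It is *undirected* if they are drawn independently of the data, as in the random projections of [1].

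Let $\mathcal H=\ell^2$ with basis $e_1,e_2,\dots$, and fix $a>1$. Let $\mathcal D_a$ be the class of data sets satisfying

$$\Sigma\preceq\mathrm{diag}(j^{-a}),\qquad\sum_{j>k}\langle\phi_i,e_j\rangle^2\le(k+1)^{1-a}\quad\text{for all } i \text{ and all } k\ge0.$$

The *minimax value* of an error is the infimum over procedures of its largest expectation over $\mathcal D_a$. In this subsection constants may depend on $a$.

**Theorem 5.** *Let $m=NB$ be sufficiently large, with $\min(N,B)\ge3\log m$, and let $\lambda\ge N^{-a}$.*

*(i) For either kind of procedure, returning any function $\hat A$, the minimax value of $\sup_{\|w\|\le R,\,|b|\le1+R}|A_n-\hat A|$ has order $R\sqrt{N^{1-a}/m}$.*

*(ii) For directed procedures, the minimax value of $\mathcal E(\hat\theta)$ has order $N^{1-a}/(\lambda m)$.*

*(iii) For undirected procedures and $B\le N^{2a-1}$, it has order $B^{(a-1)/(2a-1)}N^{1-a}/(\lambda m)$.*

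**Proof.** *Upper bounds.* The space $V=\mathrm{span}\{e_1,\dots,e_N\}$ and the uniform distribution satisfy [P1] and [P2] with $s=N^{-a}$. Theorem 1 gives (i). Theorem 3, applied with $\lfloor N/2\rfloor$ and $\lfloor B/2\rfloor$ to respect the budget, gives (ii).

For (iii), put $k_0=NB^{-1/(2a-1)}\in[1,N]$ and $k=\lceil k_0\rceil$. Then $k_0^{a-1/2}=N^a/\sqrt m$, so

$$N^{-a}\sqrt{k_0/m}=k_0^{1-a}/m=B^{(a-1)/(2a-1)}N^{1-a}/m.\tag{9}$$

Apply Theorem 2 with $U=\mathrm{span}\{e_j:j<k\}$, for which $\tau(U)\le k^{1-a}$.

For the lower bounds we draw the data at random, so we may fix the internal randomness of the procedure. Each construction uses at most $4m$ independent standard Gaussian vectors $g_i$ in dimension at most $4N$. Since $\log m\le N\le m/\log m$, standard Gaussian tail bounds give an event $\Omega$ of probability at least $1-1/m$ on which

$$\max_i\|g_i\|^2\le cN,\qquad\Big\|\sum_ig_i\otimes g_i\Big\|\le cm,\qquad\max_i\Big\langle g_i,\sum_jg_j\Big\rangle\le cm.$$

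Set $\varepsilon^2=c_0N^{-a}$, with $c_0$ sufficiently small.

*Lower bounds in (i) and (ii).* Take $2m$ positive points $\phi_i=\varepsilon g_i$ in $\mathrm{span}\{e_1,\dots,e_{2N}\}$, and $4m$ negative points at the origin. On $\Omega$ the data belong to $\mathcal D_a$. Let $\xi=\frac1n\sum_i\phi_i$.

Each observation is a linear function of the $g_i$, chosen on the basis of earlier observations. Given all of them, the components of the unread $g_i$ orthogonal to the queried directions are therefore still independent standard Gaussians. At least $m$ positive points are unread and at least $N$ dimensions remain. By Anderson's inequality, any estimate $\hat\xi$ satisfies $\|\hat\xi-\xi\|^2\ge c\varepsilon^2N/m$ with probability at least $1/2$. With probability at least $1/4$, both this and $\Omega$ hold.

Take $\alpha_i=1$ on the positive points and $\alpha_i=1/2$ on the negative ones. On $\Omega$ we have $\langle\xi/\lambda,\phi_i\rangle\le c\varepsilon^2/\lambda\le2$. So all $D_i$ vanish at $(\xi/\lambda,-1)$, and $w^*=\xi/\lambda$. Now (2), with $\hat\xi=\lambda\hat w$, proves (ii).

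On $\Omega$ we also have $A_n(w,-1-R)=(2+R)/3-\langle w,\xi\rangle$ for $\|w\|\le R$. The best uniform fit of this form to $\hat A(\cdot,-1-R)$ gives an estimate with $R\|\hat\xi-\xi\|\le2\sup|A_n-\hat A|$. This proves (i).

*Lower bound in (iii): the data.* Keep $k=\lceil k_0\rceil$. Put $n_0=2\lceil m/k\rceil$, so that $2m\le kn_0\le4m$, and $\kappa^2=k^{1-a}/2$. Let $E=\mathrm{span}\{e_{N+1},\dots,e_{5N}\}$, and choose $e$ uniformly among these $4N$ basis vectors. There are $n=9kn_0$ points, of four types.

1. For each $j\le k$, a group of $n_0$ positive points $\eta_i\kappa e_j+\varepsilon(\zeta_ie+g_i)$. A fixed half of each group has $\eta_i=1$ and the other half has $\eta_i=-1$. The $\zeta_i$ are independent uniform signs, and the $g_i$ are independent standard Gaussians in $E\cap e^\perp$.
2. For each $j\le k$ and $\eta=\pm1$, $n_0$ positive copies of $\eta\kappa e_j+\varepsilon e$.
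3. $2kn_0$ negative copies of $-\varepsilon e$.
4. $4kn_0$ positive copies of the origin.

On $\Omega$ we have $\Sigma\preceq\frac{2\kappa^2}{3k}\sum_{j\le k}e_j\otimes e_j+c\varepsilon^2P_E$ and $\|P_E\phi_i\|^2\le c\varepsilon^2N$. So the data belong to $\mathcal D_a$.

*A dual vector.* Let $S_j$ be the sum of $\eta_i$ over the points of group $j$ with $\zeta_i=-1$. Let $M\le kn_0$ be the total number of points with $\zeta_i=-1$. Since $|S_j|\le n_0/2$, the intermediate value theorem gives $\delta\in[\varepsilon^2/(9\lambda),\,\varepsilon^2/(3\lambda)]$ such that

$$\delta=\frac{\varepsilon^2}{\lambda n}\Big(2kn_0-M+\sum_j\beta_j\Big),\qquad\beta_j=\Big(|S_j|-\frac{\lambda n\delta}{\kappa^2}\Big)_+.$$

Define $\alpha$ as follows.

- On type 1, $\alpha_i=\mathbf 1\{\zeta_i=-1\}$.
- On type 2, $\alpha_i=\beta_j/n_0$ if $\eta S_j<0$, and $\alpha_i=0$ otherwise.
- On type 3, $\alpha_i=1$.
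- On type 4, $\alpha_i$ is the common value that makes $\sum_i\alpha_iy_i=0$. It lies in $[1/8,1/2]$.

Let $x_j$ be $\kappa^2S_j/(\lambda n)$ clipped to $[-\delta,\delta]$. Then $w(\alpha)=w^\circ+\nu/\lambda$, where

$$w^\circ=\sum_j\frac{x_j}\kappa e_j+\frac\delta\varepsilon e,\qquad\nu=\frac\varepsilon n\sum_{\zeta_i=-1}g_i,\qquad\mathbb E\|\nu\|^2\le\frac{\varepsilon^2N}m.$$

At $\theta^\circ=(w^\circ,1)$ the four types have margins

$$1+\eta_ix_j+\zeta_i\delta,\qquad1+\eta x_j+\delta,\qquad\delta-1,\qquad1.$$

We have $|x_j|\le\delta\le1$, and $x_j=\delta\,\mathrm{sign}\,S_j$ whenever $\beta_j>0$. Hence all $D_i(\theta^\circ)=0$.

*The cost of wrong signs.* Let $\hat\theta=(\hat w,\hat b)$ be the output. Call $j$ *wrong* if $S_j\langle\hat w,e_j\rangle\le0$. Put

$$W=\frac1n\sum_{j\text{ wrong}}\beta_j\le\frac1{18},\qquad v=|\langle\hat w-w^\circ,e\rangle|.$$

If $j$ is wrong, its points of type 2 with $\alpha_i>0$ have margin at least $1+\delta-\varepsilon v-|\hat b-1|$. The points of type 4 have $D_i(\hat\theta)\ge|\hat b-1|/8$. Since $\mathcal E(\hat\theta)\ge F(\hat\theta)-F(\theta^\circ)$, identity (1) gives

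$$\mathcal E(\hat\theta)\ge\frac{|\hat b-1|}{18}+W\big(\delta-\varepsilon v-|\hat b-1|\big)+\frac\lambda2v^2-\frac{\|\nu\|^2}{2\lambda}\ge\frac{\varepsilon^2W}{12\lambda}-\frac{\|\nu\|^2}{2\lambda}.\tag{10}$$

In the last step we minimized over $v$ and used $W\le1/18$ and $\delta\ge\varepsilon^2/(9\lambda)$.

*Many signs are wrong.* Let $P$ be the projector on the span of the $E$-components of the $N$ directions. These directions do not depend on $e$, so $\mathbb E\|Pe\|^2\le1/4$. Thus $\|Pe\|^2\le1/2$ with probability at least $1/2$. Fix such an $e$. Disclose to the procedure both $e$ and all the vectors $P(\zeta_ie+g_i)$, which determine the projections.

Given $\zeta_i$, the vector $P(\zeta_ie+g_i)$ is Gaussian with mean $\zeta_iPe$ and covariance $P-Pe\otimes Pe$. The log-likelihood ratio for $\zeta_i$ is then normal with mean $2\zeta_i\mu$ and variance $4\mu$, where

$$\mu=\frac{\|Pe\|^2}{1-\|Pe\|^2}\le1.$$

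With probability at least $0.9$ it lies in $[-6,6]$. In that case we call point $i$ *ambiguous*.

Given all the observations, the unread signs are independent, and each ambiguous unread sign has variance at least $c$. The expected number of ambiguous unread points is at least $0.9kn_0-m\ge0.4kn_0$. So, on average over $j$, group $j$ contains at least $n_0/5$ of them with probability at least $1/5$. Also $\mathbb ES_j^2=n_0/4$, so the conditional mean of $S_j$ exceeds $2\sqrt{n_0}$ in absolute value with probability at most $1/16$.

Consider a group with at least $n_0/5$ ambiguous unread points and conditional mean at most $2\sqrt{n_0}$ in absolute value. Since $n_0\ge2B$ is large, the Berry–Esseen theorem shows that each of the events $S_j\ge\sqrt{n_0}$ and $S_j\le-\sqrt{n_0}$ has conditional probability at least $c$. At least one of them makes $j$ wrong. On that event $\beta_j\ge\sqrt{n_0}/2$, because

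$$\frac{\lambda n\delta}{\kappa^2}\le6c_0n_0\Big(\frac kN\Big)^a\le12c_0\Big(\frac k{k_0}\Big)^{a-1/2}\sqrt{n_0}\le\frac{\sqrt{n_0}}2.$$

It follows that $\mathbb EW\ge ck\sqrt{n_0}/n\ge c\sqrt{k/m}$. Restricting to $\Omega$ lowers this expectation by at most $1/m$, which is negligible.

Let $\mathcal M$ be the largest expected excess of the procedure over $\mathcal D_a$. By (10),

$$\lambda\mathcal M+c_0N^{1-a}/m\ge cN^{-a}\sqrt{k/m}.$$

The lower bound in (ii) applies to undirected procedures too, so the left side is at most a constant times $\lambda\mathcal M$. Equation (9) completes the proof. □

## 5. Concluding Remarks

Keeping the projections as a correction term replaces the trace in the uniform bound by its tail. Over the whole ball, random and directed projections have the same minimax error. They differ in the quality of the trained classifier. There, in the range of Theorem 5, $O(\log\log B)$ directed projections gain the factor $B^{(a-1)/(2a-1)}$ over every undirected procedure, and further directed projections within the budget $N$ do not improve the order.

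The results have three limits. First, the corrected loss uses the projections of all the points. If only a subset is hashed, as in the algorithms of [1], the theorems apply with that subset as the data set. Second, we claim no efficient minimization of $\hat F$, so the optimal excess is attained through convex problems only when $B=O(N)$. Third, the lower bounds concern the class $\mathcal D_a$, and a particular kernel in low dimension may allow more. An efficient method for $B\gg N$ and a numerical study are left for future work.
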